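# A Kraft inequality for on-line allocation and the slack in the bound for Hedge

Claude

*Autonomous unpublished manuscript*

**Abstract**

Freund and Schapire proved that their allocation algorithm **Hedge**$(\beta)$ loses at most $(\ln(1/w_i)+L_i\ln(1/\beta))/(1-\beta)$, where $L_i$ is the loss of strategy $i$ and the prior weights $w_i$ sum to one. We prove a converse for every $\beta\in(0,1)$ and every number of strategies: if any algorithm meets this bound on all loss sequences, then the weights sum to at most $e$. For $N$ equal weights, the term $\ln N$ cannot be lowered below $\ln N-1+1/N$. We show that it can be lowered to $H_N-1$, where $H_N$ is the harmonic number. When the losses on each trial total at most one, the constant $e$ is exactly optimal. We then extend the converse to compact decision problems with losses in $[0,1]$ and randomized decisions. In each such problem, Vovk's aggregating algorithm, run at its critical learning rate, is optimal for every prior up to an additive constant that does not depend on the prior or on the number of experts.

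## 1 Introduction

A broker divides a fund among several advisers each day. To attract clients, she publishes one promise per adviser: the fund will never lose more than 1.1 times what that adviser loses, plus a stated allowance. She would like all the allowances to be small. But a small allowance for one adviser forces her to follow him closely, which makes the other promises harder to keep. Which lists of allowances can she safely publish?

We answer this question up to an additive constant in the *on-line allocation model* of Freund and Schapire [6]. On trial $t$, an algorithm $A$ chooses a distribution $\mathbf p^t$ over $N$ strategies, sees a vector $\boldsymbol\ell^t\in[0,1]^N$, and loses $\mathbf p^t\cdot\boldsymbol\ell^t$. The cumulative losses of the algorithm and of strategy $i$ are $L_A$ and $L_i$. Throughout,

$$0<\beta<1,\qquad b=1-\beta,\qquad \eta=\ln(1/\beta).$$

Call a vector $\mathbf w$ of positive numbers *achievable* if some algorithm guarantees

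$$L_A\le\frac{\ln(1/w_i)+\eta L_i}{b}\qquad\text{for all } i \tag{1}$$

on every finite sequence of loss vectors. Write $|\mathbf w|=\sum_i w_i$. Theorem 2 of [6] shows that $\mathbf w$ is achievable if $|\mathbf w|\le1$, a condition that resembles Kraft's inequality for code lengths. Our main result, proved in Section 2, is the converse

$$\mathbf w\text{ is achievable}\quad\Longrightarrow\quad|\mathbf w|\le e .$$

Thus any guarantees of the form (1), by any algorithm, are matched by **Hedge**$(\beta)$ with a suitable prior, after adding 1 to each numerator.

In Section 3 we ask how much of this slack can be recovered. Let $R_N(\beta)$ be the infimum of the numbers $R$ for which $L_A\le(R+\eta\min_iL_i)/b$ can be guaranteed. **Hedge**$(\beta)$ gives $R_N(\beta)\le\ln N$. We prove, for all $N$ and $\beta$, that

$$\ln N-1+\frac1N\;\le\;R_N(\beta)\;\le\;H_N-1, \tag{2}$$

where $H_N=1+\frac12+\dots+\frac1N$. The two sides differ by less than Euler's constant $\gamma\approx0.577$. The upper bound is exact in the limit $\beta\to0$ with $N$ fixed. The lower bound is exact in the limit $N\to\infty$ with $\beta$ fixed, if the loss vectors are restricted to satisfy $\sum_i\ell_i^t\le1$. We do not determine the exact constant for unrestricted loss vectors.

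In Section 4 we prove a Kraft inequality for general bounded decision problems with randomized decisions. Two examples show that randomization is needed and that the constant must then depend on $\beta$.

The closest earlier result is Theorem 3 of [6], which rests on Vovk's characterization [17] of the achievable bounds $c\min_iL_i+a\ln N$. These theorems identify the best coefficient of $\ln N$ for equal weights. They leave room for savings of any order $o(\ln N)$. For mixable losses, where $c=1$, Watkins proved that the bound for equal weights is exact for every $N$ (see [18]). His argument stacks copies of an algorithm in a tree. It does not apply when $c>1$, since every level multiplies the loss by $c$. We know of no earlier converse, for allocation or for general losses with $c>1$, that is accurate to an additive constant for arbitrary priors.

Other precise results concern games with a known horizon, a known stopping rate or a known budget of losses. These include the work of Cesa-Bianchi et al. [5], Abernethy, Warmuth and Yellin [2], Gravin, Peres and Sivan [7], Orabona and Pál [14], and Brânzei and Peres [3]. Koolen [12] studies unequal regret guarantees for a known horizon. Our lower bounds concern guarantees that hold for sequences of every length, as (1) does.

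## 2 The adversary and its analysis

Given $\mathbf w$ and a sequence of losses, put $w_i^1=w_i$ and $w_i^{t+1}=w_i^t\beta^{\ell_i^t}$. We use these weights for bookkeeping, whatever algorithm is being run. Let $M(\mathbf w)$ be the largest coordinate of $\mathbf w$. After $T$ trials, guarantee (1) reads

$$bL_A+\ln M(\mathbf w^{T+1})\le0. \tag{3}$$

The adversary is shown in Figure 1. It plays random unit vectors, as in [2], and stops when the largest weight reaches a threshold $D$ computed from the other weights. The work lies in choosing this threshold. In the spirit of Burkholder's method for martingale inequalities [4], we choose it together with a potential that is convex in each coordinate separately for as long as play continues.

> **Input:** $\beta\in(0,1)$ and $\mathbf w^1\in(0,\infty)^N$
>
> **Do for** $t=1,2,\ldots$
>
> 1. If $M(\mathbf w^t)\ge D(\mathbf w^t)$, halt.
> 2. Draw $i$ uniformly from $\{1,\ldots,N\}$.
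> 3. Give loss 1 to strategy $i$ and loss 0 to the others.
> 4. Multiply coordinate $i$ of $\mathbf w^t$ by $\beta$ to obtain $\mathbf w^{t+1}$.

Figure 1: The adversary.

### 2.1 The threshold and the potential

Let $N\ge2$ and $\mathbf w\in(0,\infty)^N$. Write $M$ for the largest coordinate and $M_2$ for the second largest, counted with multiplicity. Let $n(m)$ be the number of coordinates greater than $m$. Define a continuous function $d=d_{\mathbf w}$ on $(0,\infty)$ by three conditions: $d(m)=Nm$ for $m\le\min_iw_i$; next,

$$d'(m)=(n(m)-1)\,\frac{d(m)}{d(m)-m}\qquad\text{for } m<M_2; \tag{4}$$

and $d$ is constant for $m\ge M_2$. Differential equations are understood to hold between the jumps of $n$.

To see that $d$ is well defined, consider an interval on which $n=k\ge2$. The line $d=km$ solves (4) there, so a solution that starts on or above this line stays on or above it. Since $n$ is nonincreasing, $d(m)\ge2m$ throughout $(0,M_2]$. In that region the right side of (4) is bounded and locally Lipschitz in $d$.

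The threshold is $D(\mathbf w)=d(M_2)$.

**Lemma 1** *The value $d_{\mathbf w}(m)$ is continuous in $(\mathbf w,m)$ and nondecreasing in each coordinate of $\mathbf w$. The threshold $D$ is also continuous and nondecreasing. It satisfies $D(\theta\mathbf w)=\theta D(\mathbf w)$ for $\theta>0$, and $2M_2\le D\le NM_2$.*

**Proof:** Solutions of (4) depend continuously on the points where $n$ jumps. Raising a coordinate raises $n$ pointwise, so by comparison of solutions it raises $d$ up to the old value of $M_2$. Beyond that point the old function is constant and the new one is nondecreasing. This gives the monotonicity of $d$ and of $D=\lim_{m\to\infty}d(m)$.

Equation (4) is invariant under a common scaling of $m$ and $d$, which gives homogeneity. The bound $D\ge2M_2$ was shown above. Lowering the largest coordinate to $M_2$ leaves $d$ unchanged, so $D(\mathbf w)\le D(M_2,\ldots,M_2)=NM_2$. ∎

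Let $\psi(s)=s-1-\ln s$, which decreases on $(0,1]$ to $\psi(1)=0$. Our potential is

$$U(\mathbf w)=\ln M+\psi\big(\min\{1,M/D\}\big).$$

It is continuous, and by Lemma 1,

$$U(\theta\mathbf w)=U(\mathbf w)+\ln\theta,\qquad 0\le U-\ln M\le\psi(1/N). \tag{5}$$

Call $\mathbf w$ *live* if $M<D$. At live points $U=\ln D-1+M/D$, and elsewhere $U=\ln M$. The next lemma is the source of the constant $e$.

**Lemma 2** *For every $\mathbf w$ we have $U(\mathbf w)>\ln|\mathbf w|-1$. If all coordinates are equal, then $U(\mathbf w)=\ln|\mathbf w|-1+1/N$.*

**Proof:** The second statement holds because $D=NM$ for equal coordinates. For the first, put $v(m)=\ln d(m)-1+m/d(m)$. For $m<M$,

$$v'=\frac{d-m}{d^2}\,d'+\frac1d=\frac nd. \tag{6}$$

This includes the interval $(M_2,M)$, where $n=1$ and $d'=0$. So $F=e^{v+1}=de^{m/d}$ satisfies $F'=ne^{m/d}>n$. Also $F(m)\to0$ as $m\to0$. Integrating,

$$F(m)>\sum_i\min\{w_i,m\}\qquad\text{for }0<m\le M .$$

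If $\mathbf w$ is live, then $e^{U+1}=F(M)>|\mathbf w|$. Otherwise $M_2<D\le M$, so $eD=F(D)>|\mathbf w|-(M-D)$. Hence $e^{U+1}=eM>|\mathbf w|$. ∎

**Lemma 3** *(a) If $M(\mathbf w)\le D(\mathbf w)$, then $U$ is convex as a function of its $i$th coordinate on $(0,w_i]$, the other coordinates being fixed at those of $\mathbf w$.*

*(b) On the open set of live points, $U$ is continuously differentiable and $\sum_iw_i\,\partial_iU=1$.*

**Proof:** Fix all coordinates except the $i$th, which we call $x$. Let $f(x)$ be the resulting value of $U$, and let $d_x$ be the resulting function $d$. Let $m^*$ be the largest fixed coordinate, and let $k(m)$ count the fixed coordinates greater than $m$. Thus $n=k+1$ below $x$, and $n=k$ from $x$ on.

For $x\ge m^*$ the threshold has a constant value $\bar D\ge2m^*$. So $f$ is affine on $[m^*,\bar D]$, with slope $1/\bar D$.

By Lemma 1, the values $x<m^*$ at which the point is not live form an initial interval, possibly empty. There $f$ is the constant $\ln m^*$.

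Now let $x<m^*$ give a live point. Then $d_x(m)>m$ on $(0,m^*]$, and $f(x)=v(m^*)$. In the region $d>m$, the relation $v=\ln d-1+m/d$ determines $d$ as a smooth function of $(m,v)$, with

$$\frac{\partial(1/d)}{\partial v}=-\frac1{d-m}.$$

We may therefore regard (6) as a differential equation for $v$. Moving $x$ by $h$ changes $n$ by one on an interval of length $|h|$. This changes $v$ at the end of that interval by $h/d_x(x)+o(h)$. The change then propagates according to the linearization of (6), which gives

$$f'(x)=\frac1{d_x(x)}\exp\left(-\int_x^{m^*}\frac{k(m)}{d_x(m)-m}\,dm\right). \tag{7}$$

Below $x$, Equation (4) says that $(\ln d_x)'=k/(d_x-m)$. Hence, for any $\varepsilon>0$ smaller than all the coordinates,

$$f'(x)=\frac1{N\varepsilon}\exp\left(-\int_\varepsilon^{m^*}\frac{k(m)}{d_x(m)-m}\,dm\right).$$

Here $x$ enters only through $d_x$, which is nondecreasing in $x$. So $f'$ is positive and nondecreasing on this range. By (7) it tends to $1/\bar D$ as $x\uparrow m^*$.

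Since $f$ is continuous, the three pieces join to form a convex function on $(0,\bar D]$. Part (a) follows, because its hypothesis gives $w_i\le D(\mathbf w)\le\bar D$.

For (b), we have shown that at every live point and for every $i$,

$$\partial_iU=\frac1{d(w_i)}\exp\left(-\int_{w_i}^{M}\frac{n(m)}{d(m)-m}\,dm\right).$$

This expression is continuous in $\mathbf w$. Differentiating the first identity in (5) at $\theta=1$ completes the proof. ∎

### 2.2 Analysis

**Theorem 4** *Let $\beta\in(0,1)$ and $\mathbf w\in(0,\infty)^N$. Suppose an algorithm satisfies (1) on every finite sequence of unit loss vectors, including the empty sequence. Then $|\mathbf w|<e$. If the $w_i$ are all equal, then $|\mathbf w|\le e^{1-1/N}$.*

**Proof:** For $N=1$ the empty sequence gives $w_1\le1$. Let $N\ge2$, and run the adversary of Figure 1 from $\mathbf w$.

We first check that it halts with probability one. Choose $K$ with $\beta^K\le1/N$. From any state, with probability at least $N^{-K(N-1)}$, the next $K(N-1)$ draws spare one coordinate of maximum weight and hit each of the others $K$ times. After such draws $D\le NM_2\le M$, so the adversary will have halted.

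Write $\mathbf u^{(i)}$ for the vector $\mathbf u$ with coordinate $i$ multiplied by $\beta$. If $\mathbf u$ is live, Lemma 3 gives

$$\frac1N\sum_iU(\mathbf u^{(i)})\ge\frac1N\sum_i\big(U(\mathbf u)-b\,u_i\,\partial_iU(\mathbf u)\big)=U(\mathbf u)-\frac bN .$$

Every allocation has expected loss $1/N$ on such a trial. So the expectation of $bL_A+U$ never decreases.

Play until the adversary halts or $T$ trials have passed, and let $\mathbf w'$ be the final weight vector. By (3) and (5),

$$U(\mathbf w)\le \mathrm E\big[bL_A+U(\mathbf w')\big]\le \mathrm E\big[U(\mathbf w')-\ln M(\mathbf w')\big]\le\psi(1/N)\Pr[\mathbf w'\text{ is live}].$$

Letting $T\to\infty$ gives $U(\mathbf w)\le0$. Both claims now follow from Lemma 2. ∎

Taking $w_i=e^{-R}$ gives the lower bound in (2).

The theorem also covers a countably infinite pool of strategies. Run the adversary on the first $N$ of them, and give loss 1 to all the others. Every allocation then has expected loss at least $1/N$, so the proof goes through. As $N$ is arbitrary, every achievable $\mathbf w$ has $|\mathbf w|\le e$.

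### 2.3 Consequences

**Corollary 5** *Let $A$ be any allocation algorithm for a finite or countable pool, and let $a_i\in[0,\infty]$ be the supremum of $bL_A-\eta L_i$ over all finite loss sequences. Then $\sum_ie^{-a_i}\le e$. If some $a_i$ is finite, then* **Hedge**$(\beta)$ *with prior proportional to $e^{-a_i}$ loses at most $(a_i+1+\eta L_i)/b$, for every $i$.*

**Proof:** Apply Theorem 4 to finite sets of strategies with $a_i<\infty$, giving loss 1 to the others as above. The normalized prior then satisfies $\ln(1/w_i)\le a_i+1$. ∎

So a sequence of penalties can take the place of $\ln(1/w_i)$ in (1), after adding a constant, if and only if its Kraft sum converges. For example, penalties growing as $\ln i+2\ln\ln i+O(1)$ are possible, while $\ln i+\ln\ln i+O(1)$ is impossible.

Because the constant does not depend on $\beta$, we can also treat square-root bounds.

**Corollary 6** *Let $k_i,B_i\ge0$ be constants. If an allocation algorithm guarantees $L_A\le L_i+\sqrt{2k_iL_i}+B_i$ for every $i$ and every finite loss sequence, then $\sum_ie^{-k_i}\le e$.*

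**Proof:** Since $\eta\ge b+b^2/2$,

$$bL_A-\eta L_i\le b\sqrt{2k_iL_i}-b^2L_i/2+bB_i\le k_i+bB_i.$$

By Corollary 5, $\sum_ie^{-k_i-bB_i}\le e$ for every $\beta$. Let $\beta\to1$ and use monotone convergence. ∎

## 3 How much can be gained

We first show that the bound for **Hedge**$(\beta)$ can be improved for every $\beta$ and every prior on $N\ge2$ strategies. The algorithm that does this is a known one: the perturbed leader of Kalai and Vempala [9], in the form studied by Hutter and Poland [8].

Let $\xi_1,\ldots,\xi_N$ be independent, with $\Pr[\xi_i>y]=1/y$ for $y\ge1$. Thus each $\ln\xi_i$ is exponential with mean one. The algorithm allocates

$$p_i^t=\Pr\big[\,w_i^t\xi_i=\max_jw_j^t\xi_j\,\big]. \tag{8}$$

The analysis in [8] multiplies $L_i$ by $1/\beta$, which is larger than the multiplier $\eta/b$ in (1). We use the expected maximum as a potential, as in [1], and estimate its change directly.

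**Theorem 7** *Let $N\ge2$, and let $\mathbf w$ be positive with $|\mathbf w|=1$. There is a number $G(\mathbf w)>0$ such that, for every $\beta\in(0,1)$ and every loss sequence, allocation (8) satisfies*

$$L_A\le\frac{\ln(1/w_i)-G(\mathbf w)+\eta L_i}{b}\qquad\text{for all } i.$$

*If $M(\mathbf w)\le1/K$ for a positive integer $K$, then $G(\mathbf w)\ge1+\ln K-H_K$.*

**Proof:** Let $V(\mathbf u)=\mathrm E[\ln\max_iu_i\xi_i]-1$. Then $V(\mathbf u)\ge\ln u_i$ for all $i$.

Consider one trial, with weights $\mathbf u$ before it and $\mathbf u'$ after it, and let $M=M(\mathbf u)$. For $y\ge M$ we have $\Pr[\max_iu_i\xi_i\le y]=\prod_i(1-u_i/y)$, and for smaller $y$ this probability is zero. Also

$$p_i=\int_M^\infty\frac{u_i}{y^2}\prod_{j\ne i}\Big(1-\frac{u_j}y\Big)\,dy .$$

Since $u_i'\le u_i$, we obtain

$$\begin{aligned}
V(\mathbf u)-V(\mathbf u')&\ge\int_M^\infty\Big[\prod_i\Big(1-\frac{u_i'}y\Big)-\prod_i\Big(1-\frac{u_i}y\Big)\Big]\frac{dy}y\\
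&\ge\sum_i\int_M^\infty\frac{u_i-u_i'}{y^2}\prod_{j\ne i}\Big(1-\frac{u_j}y\Big)\,dy\\
&=\sum_i(1-\beta^{\ell_i})\,p_i\;\ge\;b\,\mathbf p\cdot\boldsymbol\ell .
\end{aligned}$$

The second line expands the first product in the differences $u_i-u_i'$ and drops the nonnegative terms of higher order. Summing over trials gives $bL_A\le V(\mathbf w)-\ln w_i+\eta L_i$. We therefore set $G=-V$.

Let $Z=\max_iw_i\xi_i$. For $y\ge1$ the union bound gives $\Pr[Z>y]<1/y$, where the inequality is strict because $N\ge2$. Thus $\mathrm E\ln Z<1$ and $G(\mathbf w)>0$.

Finally, suppose all $w_i\le1/K$. For $y>1/K$, concavity gives $\ln(1-w_i/y)\ge Kw_i\ln(1-1/(Ky))$. Hence $\Pr[Z\le y]\ge(1-1/(Ky))^K$. So $\ln(KZ)$ is stochastically dominated by the maximum of $K$ independent exponentials, whose mean is $H_K$. ∎

Equal weights and $K=N$ give the upper bound in (2). As $K$ grows, the gain tends to $1-\gamma$. So for every $\beta$, the supremum of $|\mathbf w|$ over achievable vectors lies between $e^{1-\gamma}\approx1.526$ and $e$.

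The number $H_N-1$ is familiar from the case of a perfect strategy [10], and the usual argument for that case shows that $R_N(\beta)\to H_N-1$ as $\beta\to0$. On each of $N-1$ trials, eliminate a random surviving strategy and give loss 1 to all strategies eliminated so far. Any algorithm loses at least $H_N-1$ in expectation, while one strategy loses nothing. Hence $R_N(\beta)\ge b(H_N-1)$.

The adversary of Theorem 4 hands out only one unit of loss per trial. Against all adversaries with this restriction, the whole factor $e$ can be recovered.

**Theorem 8** *For every $\beta\in(0,1)$ and $0<C<e$ there is a $\rho>0$ with the following property. If $\mathbf w\in(0,\infty)^N$ has $|\mathbf w|\le C$ and $M(\mathbf w)\le\rho$, then some algorithm satisfies (1) on all loss sequences with $\sum_i\ell_i^t\le1$ for every $t$.*

We defer the proof to the appendix. By Theorems 4 and 8, the optimal replacement for $\ln N$ under this restriction is $\ln N-1+o(1)$, for every fixed $\beta$.

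## 4 General decision problems

We now turn to the setting of Section 3 of [6], with decisions $\delta\in\Delta$, outcomes $\omega\in\Omega$ and a loss $\lambda(\delta,\omega)\in[0,1]$. We call the problem *compact* if $\Delta$ is a compact metric space and $\lambda$ is continuous in $\delta$ for each $\omega$. Every finite problem is compact.

On each trial, $N$ experts announce distributions on $\Delta$, the learner then chooses a distribution, and an outcome is revealed. A distribution $Q$ suffers the loss $\Lambda(Q,\omega)=\mathrm E_{\delta\sim Q}\,\lambda(\delta,\omega)$.

Fix a multiplier $c\ge1$. Following Vovk [16, 17], define for a distribution $P$ on $\Delta$

$$g_{\beta,P}(\omega)=\log_\beta \mathrm E_{\delta\sim P}\,\beta^{\lambda(\delta,\omega)} .$$

Call $\beta\in(0,1)$ *admissible* if for every $P$ there is a $Q$ with $\Lambda(Q,\omega)\le c\,g_{\beta,P}(\omega)$ for all $\omega$. The function $g_{\beta,P}$ is continuous and nondecreasing in $\beta$, and the distributions on $\Delta$ form a compact set. So the admissible values form the empty set, the whole of $(0,1)$, or an interval $[\beta,1)$. In the last case we call $\beta$ *critical* for $c$.

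The choice $Q=P$ shows that $\beta$ is admissible whenever $\eta/b\le c$, so the set is never empty when $c>1$. If every $\beta$ is admissible, the additive terms below can be made arbitrarily small. The critical case is therefore the one of interest.

**Theorem 9** *Consider a compact decision problem with losses in $[0,1]$ and randomized decisions. Let $\beta\in(0,1)$ be critical for $c\ge1$, and let $\mathbf w\in(0,\infty)^N$. The guarantee*

$$L_A\le c\,(L_i+\log_\beta w_i)\qquad\text{for all } i \text{ and all finite sequences of trials} \tag{9}$$

*can be met if $|\mathbf w|\le1$, and cannot be met if $|\mathbf w|>e^\beta/\beta$. When $c=1$, it can be met if and only if $|\mathbf w|\le1$.*

**Proof:** The first claim is Vovk's [16]. Let $P$ be the mixture of the experts' distributions under the normalized weights $\mathbf w^t$, and play the corresponding $Q$. By Jensen's inequality the loss on trial $t$ is at most $c\log_\beta(|\mathbf w^{t+1}|/|\mathbf w^t|)$. These bounds telescope.

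For the converse, suppose that $A$ meets (9). We may assume $N\ge2$. Fix $\alpha\in(0,\beta)$ and put $u_i=\alpha^{\log_\beta w_i}$ and $\kappa=\ln(1/\alpha)/c$. Update the weights $\mathbf u$ with base $\alpha$. Then (9) says that, at all times,

$$\kappa L_A+\ln M(\mathbf u^{T+1})\le0. \tag{10}$$

Since $\alpha$ is not admissible, there is a $P$ such that every $Q$ has an outcome with $\Lambda(Q,\omega)>c\,g(\omega)$, where $g=g_{\alpha,P}$. By compactness, finitely many outcomes suffice for all $Q$. The minimax theorem then gives a distribution $\nu$ on these outcomes such that

$$\mathrm E_{\omega\sim\nu}\,\Lambda(Q,\omega)>c\,\mathrm E_{\omega\sim\nu}\,g(\omega)\qquad\text{for every }Q. \tag{11}$$

By Carathéodory's theorem we may take $P$ to have finite support without changing $g$ on these outcomes.

As in Vovk's lower bound [17], the experts act at random. On each trial every expert draws a decision independently from $P$, and the outcome is drawn independently from $\nu$. We halt as soon as the weights satisfy $M>\alpha D$.

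This happens with probability one. Indeed, some $\omega$ in the support of $\nu$ and some $\delta,\delta'$ in the support of $P$ satisfy $\lambda(\delta,\omega)<\lambda(\delta',\omega)$. Otherwise $g=\Lambda(P,\cdot)$ on the support of $\nu$, and $Q=P$ would violate (11). Consider a run of trials on which the outcome is $\omega$, one expert of maximum weight draws $\delta$, and all the others draw $\delta'$. From any state, a long enough run of fixed length has fixed positive probability and produces $M\ge NM_2\ge D$.

Suppose we have not halted at $\mathbf u^t$. The next weight vector lies in the box $\prod_i[\alpha u_i^t,u_i^t]$. By Lemma 1, every point $\mathbf z$ of this box satisfies

$$M(\mathbf z)\le M(\mathbf u^t)\le\alpha D(\mathbf u^t)\le D(\mathbf z).$$

So by Lemma 3(a), $U$ is convex in each coordinate on the whole box. Given the outcome $\omega$, the factors that multiply the $N$ weights are independent, each with mean $\alpha^{g(\omega)}$. Applying Jensen's inequality to one coordinate at a time,

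$$\mathrm E\big[U(\mathbf u^{t+1})\mid\mathbf u^t,\omega\big]\ge U(\alpha^{g(\omega)}\mathbf u^t)=U(\mathbf u^t)-\kappa c\,g(\omega).$$

The learner's choice is independent of $\omega$. So by (11), the expectation of $\kappa L_A+U$ never decreases.

When we halt, $U-\ln M\le\psi(\alpha)$. Truncating the play as in Theorem 4 and using (10), we get $U(\mathbf u)\le\psi(\alpha)$. By Lemma 2,

$$|\mathbf u|<e^{1+\psi(\alpha)}=e^\alpha/\alpha.$$

Letting $\alpha\uparrow\beta$ gives $|\mathbf w|\le e^\beta/\beta$.

For $c=1$ we remove the constant with Watkins's tree construction [18], just as Karush [11] does for codes. Place a copy of $A$ at each internal node of the complete $N$-ary tree of depth $m$, using the children of the node as its experts. The root meets (9) for the $N^m$ leaves, with weights $w_{i_1}\cdots w_{i_m}$. Hence $|\mathbf w|^m\le e^\beta/\beta$ for all $m$, and so $|\mathbf w|\le1$. ∎

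Thus the aggregating algorithm with a suitable prior matches any guarantees of the form (9) to within the additive constant $c(1+\beta/\eta)$. The bound $e^\beta/\beta$ tends to $e$ as $\beta\to1$. The following examples mark the limits of the theorem.

**Example 1.** If decisions must be deterministic, no bound depending only on $\beta$ is possible. Let $\Delta=\Omega=\{1,\ldots,k\}$ with $k\ge2$, and let the loss be 1 if $\delta=\omega$ and 0 otherwise. Require the experts and the learner to choose single decisions, and restrict $Q$ to point masses in the definition of admissibility.

The worst $P$ is uniform, so any given $\beta$ is critical for $c=1/\log_\beta(1-b/k)$. This multiplier is at least $k$, because $(1-b/k)^k\ge\beta$. With $k$ experts, following one whose loss so far is smallest guarantees $L_A\le k\min_iL_i+k-1$. This implies (9) with

$$w_i=\beta^{(k-1)/c}=(1-b/k)^{k-1}>1/e.$$

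So $|\mathbf w|>k/e$, which is unbounded in $k$.

**Example 2.** With randomized decisions, the bound $e^\beta/\beta$ cannot be replaced by an absolute constant. Fix $N\ge2$ and $\varepsilon\in(0,1)$. Let $\Omega=\{1,\ldots,2N\}$, and let $\Delta$ consist of the nonempty subsets of size at most $N$. A set that misses the outcome loses 1. A set that contains it loses 0 if it is a singleton, and $\varepsilon$ otherwise.

Suppose first that each of $N$ experts announces a single set. Divide time into phases, each ending once every expert has suffered positive loss within it. Play the union of the singletons proposed by experts with no loss yet in the phase, or anything if there are none.

Before the last trial of a phase, the learner loses 0 or $\varepsilon$ on each trial. Each loss of $\varepsilon$ coincides with some expert's first loss in the phase, so it happens at most $N-1$ times. Every expert loses at least $\varepsilon$ in each completed phase. Therefore

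$$L_A\le cL_i+N\varepsilon,\qquad c=N+1/\varepsilon .$$

For experts that announce distributions, sample their decisions, run this algorithm, and play its expected output. The same bound holds by linearity.

Now take $P$ uniform on the singletons. Then $g_{\beta,P}\le\ln(2N)/\eta$, while every $Q$ loses at least $1/2$ on some outcome. So every admissible $\beta$ has $\eta/c\le2\ln(2N)$, and a critical $\beta$ exists. For this $\beta$, guarantee (9) holds with $w_i=\beta^{N\varepsilon/c}\ge(2N)^{-2N\varepsilon}$. As $\varepsilon\to0$, the sum of these weights tends to $N$.

## References

[1] J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. In *Conference on Learning Theory*, 2014.

[2] J. Abernethy, M. K. Warmuth, and J. Yellin. When random play is optimal against an adversary. In *Conference on Learning Theory*, 2008.

[3] S. Brânzei and Y. Peres. Online learning with an almost perfect expert. arXiv:1807.11169, 2018.

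[4] D. L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. *Annals of Probability*, 12, 1984.

[5] N. Cesa-Bianchi, Y. Freund, D. Haussler, D. P. Helmbold, R. E. Schapire, and M. K. Warmuth. How to use expert advice. *Journal of the ACM*, 44, 1997.

[6] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1):119–139, 1997.

[7] N. Gravin, Y. Peres, and B. Sivan. Towards optimal algorithms for prediction with expert advice. arXiv:1409.3040, 2014.

[8] M. Hutter and J. Poland. Adaptive online prediction by following the perturbed leader. *Journal of Machine Learning Research*, 6, 2005.

[9] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71, 2005.

[10] A. R. Karlin and Y. Peres. *Game Theory, Alive*, Chapter 18. American Mathematical Society, 2017.

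[11] J. Karush. A simple proof of an inequality of McMillan. *IRE Transactions on Information Theory*, 7, 1961.

[12] W. M. Koolen. The Pareto regret frontier. In *Advances in Neural Information Processing Systems 26*, 2013.

[13] L. Moser. On a problem of Cayley. *Scripta Mathematica*, 22, 1956.

[14] F. Orabona and D. Pál. Optimal non-asymptotic lower bound on the minimax regret of learning with expert advice. arXiv:1511.02176, 2015.

[15] B. A. Rogozin. An estimate for concentration functions. *Theory of Probability and its Applications*, 6, 1961.

[16] V. Vovk. Aggregating strategies. In *Third Annual Workshop on Computational Learning Theory*, 1990.

[17] V. Vovk. A game of prediction with expert advice. *Journal of Computer and System Sciences*, 56, 1998.

[18] V. Vovk and F. Zhdanov. Prediction with expert advice for the Brier game. *Journal of Machine Learning Research*, 10, 2009. Watkins's theorem appears in an appendix.

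## A Proof of Theorem 8

We first obtain an algorithm from the value of an optimal stopping problem, much as [2] obtains one from a random playout. We then bound that value. The idea is that small weights grow to a noticeable size at widely separated times. The stopping problem thus reduces to a sequence of separate offers, of the kind studied by Moser [13].

We use one standard consequence of the Kolmogorov–Rogozin inequality [15]. If $S_K$ is a sum of $K$ independent copies of a nonconstant real random variable, then for each fixed $h$,

$$\sup_x\Pr\big[\,|S_K-x|\le h\,\big]\to0\qquad\text{as }K\to\infty. \tag{12}$$

Let $\Pi$ be a Poisson process of rate one, and let $Y(s)=e^{bs}\beta^{\Pi(s)}$. This is a martingale with $Y(0)=1$. It has no upward jumps, and it tends to zero because $b<\eta$. By optional stopping, it reaches a level $y\ge1$ with probability exactly $1/y$.

Take independent copies $Y_1,\ldots,Y_N$ of $Y$, and define

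$$W(\mathbf w)=\sup_\tau\;\mathrm E\Big[\ln\max_iw_iY_i(\tau)\Big],$$

where $\tau$ ranges over stopping times of finite mean. Since $\mathrm E\sup_s\ln Y(s)=1$, this supremum is finite. The function $W$ is nondecreasing, is convex in $(\ln w_1,\ldots,\ln w_N)$, and satisfies $W\ge\ln M$.

**The algorithm.** The first jump among the $N$ processes occurs after mean time $1/N$, in a uniformly random coordinate. Waiting for it and then continuing nearly optimally shows that

$$W(\mathbf u)\ge\frac bN+\frac1N\sum_iW(\mathbf u^{(i)}).$$

So the nonnegative numbers $q_i=W(\mathbf u)-W(\mathbf u^{(i)})$ sum to at least $b$. When the current weights are $\mathbf u$, allocate $p_i=q_i/\sum_jq_j$.

If $\sum_i\ell_i\le1$, then $\boldsymbol\ell$ is a convex combination of zero and the unit vectors. By convexity, the next weights $\mathbf u'$ satisfy

$$W(\mathbf u')\le W(\mathbf u)-\sum_i\ell_iq_i\le W(\mathbf u)-b\,\mathbf p\cdot\boldsymbol\ell .$$

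Hence $bL_A+\ln M(\mathbf w^{T+1})\le W(\mathbf w)$. By (3), it remains to show that $W(\mathbf w)\le0$.

**Reduction to separate offers.** Fix $\varepsilon>0$ and suppose $\rho<\varepsilon$. Let $\sigma_i$ be the first time at which $w_iY_i=\varepsilon$, so that $\Pr[\sigma_i<\infty]=w_i/\varepsilon$. Let $J$ be the number of finite $\sigma_i$. Then $\mathrm EJ\le C/\varepsilon$.

Condition on all the paths up to their times $\sigma_i$. List the finite times as $s_1\le\dots\le s_J$, and put $s_{J+1}=\infty$. By the strong Markov property, the process that reaches $\varepsilon$ at time $s_j$ continues as $\varepsilon Y_j'(s-s_j)$, where the $Y_j'$ are independent copies of $Y$. Any stopping time remains one when the conditioned paths are revealed in advance.

Define $a_0=0$ and $a_{k+1}=a_k+e^{-a_k-1}$. Put $Z(s)=a_J$ for $s<s_1$, and

$$Z(s)=a_{J-j}+e^{-a_{J-j}-1}\,Y_j'(s-s_j)\qquad\text{for }s_j\le s<s_{j+1}.$$

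On each of these intervals $Z$ is a martingale. It starts the $j$th interval at the value $a_{J-j+1}$, and it was at least that large just before. So $Z$ is a nonnegative supermartingale, and its conditional mean at any stopping time is at most $a_J$.

Write $\ln_+y=\max\{0,\ln y\}$. Since $\ln y\le a+ye^{-a-1}$ for all $a$, we have $Z(s)\ge\ln_+Y_j'(s-s_j)$ on the $j$th interval. Bounding the earlier processes separately, we get for all $s$

$$\ln\max_iw_iY_i(s)\le\ln\varepsilon+Z(s)+\sum_{j<J}\;\sup_{u\ge s_{j+1}-s_j}\ln_+Y_j'(u).$$

Let $r(x)=\mathrm E\sup_{u\ge x}\ln_+Y(u)$. Taking expectations,

$$W(\mathbf w)\le\ln\varepsilon+\mathrm E\,a_J+\mathrm E\sum_{j<J}r(s_{j+1}-s_j). \tag{13}$$

**The main term.** The numbers $x_k=e^{a_k+1}$ satisfy $x_{k+1}=x_ke^{1/x_k}$. They tend to infinity, and $x_{k+1}-x_k\to1$. Choose $\theta>1$ with $\theta C<e$. Then $x_k\le\theta k+B$ for some constant $B$ and all $k$. By Jensen's inequality,

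$$\ln\varepsilon+\mathrm E\,a_J\le\ln(\theta C+\varepsilon B)-1 .$$

Fix $\varepsilon$ small enough that the right side is negative.

**The error term.** The last term of (13) is at most

$$\sum_{i<i'}\frac{w_iw_{i'}}{\varepsilon^2}\;\mathrm E\big[\,r(|\sigma_i-\sigma_{i'}|)\;\big|\;\sigma_i,\sigma_{i'}<\infty\big]. \tag{14}$$

We have $r\le1$, and $r(x)\to0$ as $x\to\infty$ by dominated convergence.

Let $\zeta$ be the time that $Y$ takes to reach $e$, conditioned on its doing so. This variable is not constant, since it equals each of $1/b$ and $(1+\eta)/b$ with positive probability. Because $Y$ has no upward jumps, the strong Markov property shows that $\sigma_i$, conditioned on being finite, is a sum of independent terms. At least $\lfloor\ln(\varepsilon/\rho)\rfloor$ of these terms are copies of $\zeta$. The times $\sigma_i$ and $\sigma_{i'}$ remain independent under the conditioning.

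By (12), the conditional expectations in (14) therefore tend to zero uniformly as $\rho\to0$. Their coefficients sum to at most $C^2/\varepsilon^2$. So for small enough $\rho$, depending only on $\beta$ and $C$, the right side of (13) is negative. ∎
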